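\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\bx}{~\raisebox{.5ex}{\fbox{}}\medskip}

\begin{document}

\title{\bf Sharp Bounds for Refining Exact Confidence Intervals Using the h-function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The h-function method of Wang (2021) shrinks an exact confidence interval and can be applied repeatedly. We establish two limits of this process. i) In any model, and at any sample point where the initial interval is bounded, the first step achieves at least half of the reduction in length achieved by all steps together. The constant is attained for a binomial proportion. ii) Suppose the test statistic is replaced by another fixed function of the current confidence limits and the hypothesized value. On an explicit family of problems, the infimum of the worst-case error after $k$ steps is $2^{-k}$ for symmetric shift-invariant statistics, the reciprocal of the $(2k+1)$th Fibonacci number for shift-invariant statistics, and $1/\binom{2k}{k}$ for arbitrary ones. In this worst-case sense Wang's statistic is optimal in the first class, and no replacement is more than twice as fast.
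\end{abstract}

\section{Introduction}

A family of tests yields a confidence interval, and the interval can in turn serve as a test statistic. The h-function method of Wang (2021, 2023) uses this loop to shorten an interval. Let $C_0(X)=[L_0(X),U_0(X)]$ be a $1-\alpha$ exact interval for $\theta$, i.e., its coverage probability is never below $1-\alpha$. With $\eta$ denoting the nuisance parameter, put
\begin{equation}\label{t2}
T_2(x,\theta)=\min\{\theta-L_0(x),\,U_0(x)-\theta\}
\end{equation}
and $h(x,\theta)=\sup_\eta P_{(\theta,\eta)}(T_2(X,\theta)\le T_2(x,\theta))$. The smallest closed interval $C_1(x)$ containing $\{\theta:h(x,\theta)>\alpha\}$ is exact and lies inside $C_0(x)$. Repetition gives intervals $C_0\supset C_1\supset C_2\supset\cdots$ with an exact limit $C_\infty$. Wang writes $C_0^{Mk}$ for $C_k$. We cite theorems and tables by their numbers in the 2021 version.

Each step needs a global maximization over $\eta$, and Wang's examples take up to 22 steps. The computation is stopped when two consecutive intervals agree numerically. However, $h$ is discontinuous, and it is not evident that a tiny step cannot be followed by a large one. We know of no rate of convergence for this process. Our first goal is to bound what the later steps can gain. Writing $|\cdot|$ for length, we prove
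\begin{equation}\label{main}
|C_\infty(x)|\ \ge\ 2|C_1(x)|-|C_0(x)|
\end{equation}
whenever $C_0(x)$ is bounded, with no assumption on the model.

For one-sided intervals, a single step gives the smallest exact interval that orders the sample points as $C_0$ does (Wang, 2021, Theorem 4). This is the optimality property of Buehler (1957); see also Lloyd and Kabaila (2003). Our second goal is a two-sided counterpart. In regular discrete models, such as the binomial and Poisson, the bound (\ref{main}) holds for every nonempty exact subinterval of $C_1$ that keeps the order of the limits of $C_0$.

Wang (2021) ends by asking whether a statistic other than $T_2$ would converge faster. Our third goal is to answer this question, in the worst-case sense, for statistics that are fixed functions of the current limits and $\theta$. We give lower bounds for three classes of such statistics and show that each bound is sharp for every $k$.

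Earlier refinements of two-sided intervals, by Casella (1986), Blaker (2000) and Wang (2014), concern discrete models without nuisance parameters. Bai and Ramdas (2026) prove geometric convergence of a different refinement, for conformal risk control with convex losses. Their step redistributes unused risk, whereas the h-function step only ranks sample points. The two counting recursions in our lower bounds are classical. They are those of the Fibonacci search of Kiefer (1953) and of Erd\H{o}s and Szekeres (1935).

Section 2 describes the process for a general statistic. Section 3 addresses the first two goals and Section 4 the third. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

\section{The modification process}

\subsection{Notation}

Let $S$ be the sample space, $\Theta\subset\mathbb R$ the range of $\theta$, and $0<\alpha<1$. For $\theta\in\Theta$ and $B\subset S$, let $\pi_\theta(B)=\sup_\eta P_{(\theta,\eta)}(X\in B)$, where the range of $\eta$ may depend on $\theta$. Outer probability is used if $B$ is not measurable. We call $B$ {\it heavy at} $\theta$ if $\pi_\theta(B)>\alpha$. Thus $C$ is exact if and only if, for every $\theta\in\Theta$, the set $\{x:\theta\notin C(x)\}$ is not heavy at $\theta$.

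Confidence intervals are closed and may be unbounded or empty. An empty one has $L=+\infty$, $U=-\infty$ and length zero.

Given $C_k=[L_k,U_k]$, let $T^{(k)}$ be an extended real-valued statistic such that
\begin{equation}\label{respect}
T^{(k)}(y,\theta)<T^{(k)}(x,\theta)\quad\mbox{whenever }\theta\notin C_k(y)\mbox{ and }\theta\in C_k(x).
\end{equation}
The set of values accepted at $x$ is
$$A_k(x)=\{\theta\in\Theta:\ \{y:T^{(k)}(y,\theta)\le T^{(k)}(x,\theta)\}\mbox{ is heavy at }\theta\}.$$
Let $C_{k+1}(x)$ be the smallest closed interval containing $A_k(x)$, and let $C_\infty(x)=[L_\infty(x),U_\infty(x)]=\bigcap_kC_k(x)$. The next fact is due to Wang (2021, Theorems 1--3) for $T_2$, and the argument needs only (\ref{respect}).

\begin{prop}\label{p-basic}
If $C_0$ is exact, then $C_{k+1}(x)\subset C_k(x)$ for all $k$ and $x$, and every $C_k$, including $C_\infty$, is exact.
\end{prop}

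\subsection{Statistics generated by a mean}

A {\it mean} is a continuous function $m:\mathbb R^2\to\mathbb R$ with $m(a,a)=a$ that is an increasing bijection of $\mathbb R$ in each argument. Let $r_\theta(a)$ be the solution $b$ of $m(a,b)=\theta$, with $r_\theta(\mp\infty)=\pm\infty$. For finite $a$, $r_\theta(a)$ is continuous and strictly increasing in $\theta$. It is strictly decreasing in $a$, and $r_\theta(\theta)=\theta$. The process {\it generated by} $m$ uses
\begin{equation}\label{tm}
T^{(k)}(x,\theta)=\min\{r_\theta(L_k(x)),\,U_k(x)\}-\theta .
\end{equation}
This statistic is nonnegative exactly when $\theta\in C_k(x)$, so (\ref{respect}) holds. The arithmetic mean has $r_\theta(a)=2\theta-a$ and gives $T_2$.

\section{Bounding the gain from further refinement}

In this section the statistic is $T_2$.

\subsection{Repeating the modification}

\begin{thm}\label{t-half}
Let $C_0$ be exact in an arbitrary model, let $C_0(x)$ be bounded at the sample point $x$, and let $k\ge0$.

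i) If $C_\infty(x)$ is nonempty, then
$$L_\infty(x)\le2L_{k+1}(x)-L_k(x)\quad\mbox{and}\quad U_\infty(x)\ge2U_{k+1}(x)-U_k(x).$$

ii) In all cases, $|C_\infty(x)|\ge2|C_{k+1}(x)|-|C_k(x)|$. Consequently,
$$|C_k(x)|-|C_\infty(x)|\le2^{-k}\{|C_0(x)|-|C_\infty(x)|\}.$$
\end{thm}

In words, all future steps together gain no more than the last step did. On a finite sample space with bounded intervals, the same is true of the total interval length (TIL) over all sample points. This justifies Wang's stopping rule: if a step reduces the TIL by $\varepsilon$, at most $\varepsilon$ remains to be gained.

If $\theta$ is integer-valued, $C_0(x)$ has integer limits and $C_\infty(x)$ is nonempty, then $C_k(x)=C_\infty(x)$ as soon as $2^k>|C_0(x)|$. If the initial interval is only approximate, its first modification is exact (Wang, 2021, Theorem 1), and the theorem applies from there.
\medskip

{\bf Example 1} (equality for a binomial proportion). Let $X\sim Bino(n,p)$ with $2^{-n}\le\alpha$. Put $p_*=1-\alpha^{1/n}\le1/2$ and fix $0<\delta<p_*$. Define
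$$C_0(0)=[0,p_*],\qquad C_0(n)=[p_*-\delta,1],\qquad C_0(x)=[0,1]\ \mbox{ otherwise}.$$
The probability of missing $p$ is at most $p^n\le\alpha$ for $p\le p_*$, and is $(1-p)^n<\alpha$ for $p>p_*$. So $C_0$ is exact.

The set $\{0\}$ is heavy at every $p<p_*$, the set $\{0,n\}$ is heavy slightly above $p_*$, and $\{n\}$ is heavy at 1. Exactness therefore forces $C_k(0)=[0,p_*]$ and $C_k(n)\supset[p_*,1]$. The other sample points maximize the statistic at every $p$, so they keep $[0,1]$.

Write $a=L_k(n)$ and suppose $a<p_*$. For $a\le p<(a+p_*)/2$, the point $n$ is the only minimizer of $T_2$ and $\{n\}$ is not heavy, so $p\notin A_k(n)$. At $p=(a+p_*)/2$ the points $0$ and $n$ tie, so $p\in A_k(n)$. Hence
$$L_k(n)=p_*-2^{-k}\delta .$$
Equality holds throughout Theorem~\ref{t-half}, and the limit is not reached at any finite $k$.\bx

{\bf Example 2} (published computations). Table~\ref{tab} compares the bound obtained from one step with the final values reported by Wang (2021). In the first three rows the bound is within $0.001$ of the final confidence limit. Thus near equality also occurs for standard intervals and real data.\bx

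\begin{table}[h]
\centering
\caption{The one-step bound of Theorem~\ref{t-half}. The other columns are taken from Tables 2, 4, 5 and 6 of Wang (2021). The last three rows concern the difference of two proportions with $(n_1,n_2)=(23,32)$.}\label{tab}
\small
\begin{tabular}{l|rrrr}
 & $C_0$ & $C_1$ & bound & final\\ \hline
Likelihood ratio, $n=16$, $L(6)$ & 0.1462 & 0.1600 & 0.1738 & 0.1737\\
Mice data, upper limit of $C_{d5}$ & 0.5126 & 0.5080 & 0.5034 & 0.5037\\
Paired data, lower limit of $C_{d_m1}$ & $-0.5214$ & $-0.5065$ & $-0.4916$ & $-0.4923$\\ \hline
TIL of $C_{d1}$ & 361.8775 & 358.1373 & 354.3971 & 355.8710\\
TIL of $C_{d2}$ & 346.4825 & 344.3728 & 342.2631 & 342.6230\\
TIL of $C_{d5}$ & 347.4601 & 342.6516 & 337.8431 & 341.4697
\end{tabular}
\end{table}

\subsection{Refining by any method that keeps the order}

Call the problem {\it regular} if
\begin{itemize}
\item[(a)] $\Theta$ is an interval whose closure contains every $C_0(x)$;
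\item[(b)] $\pi_\theta(B)$ is continuous in $\theta$ for every $B$;
\item[(c)] $\inf_\eta P_{(\theta,\eta)}(X=x)>0$ for every $x$ and every interior point $\theta$ of $\Theta$.
\end{itemize}
The binomial, Poisson and negative binomial models satisfy (b) and (c). Let $\mathcal C$ be the class of exact intervals $C=[L,U]$ that are contained in $C_1$ and satisfy, for all $x$ and $y$,
$$L(y)\le L(x)\ \mbox{ if }L_0(y)\le L_0(x),\qquad U(y)\le U(x)\ \mbox{ if }U_0(y)\le U_0(x).$$

\begin{thm}\label{t-order}
Let $C_0$ be exact in a regular problem and let $C\in\mathcal C$. If $C_0(x)$ is bounded and $C(x)$ is nonempty, then
$$L(x)\le2L_1(x)-L_0(x)\quad\mbox{and}\quad U(x)\ge2U_1(x)-U_0(x).$$
\end{thm}

So, in a regular problem, a method that shrinks $C_1$ beyond these bounds must change the order of the limits or break a tie. The limit interval in Example 1 belongs to $\mathcal C$ and attains the bounds.

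\section{Replacing the test statistic}

The question of a faster statistic needs some restriction, since a statistic computed from $C_\infty$ could encode the answer. We consider statistics that use the same information as $T_2$. A {\it rule} is any real function $\tau(l,u,\theta)$ on $l\le\theta\le u$. For bounded intervals it defines
$$T^{(k)}(x,\theta)=\tau(L_k(x),U_k(x),\theta)\ \mbox{ if }\theta\in C_k(x),$$
and $T^{(k)}(x,\theta)=-\infty$ otherwise. No continuity or monotonicity is required. For an exact $C_0$, the values of a statistic satisfying (\ref{respect}) outside $C_k(x)$ do not affect the process. Hence every statistic (\ref{tm}) is given by a rule.

A rule is {\it shift invariant} if $\tau(l,u,\theta)=F(\theta-l,u-\theta)$ for some $F$, and {\it symmetric} if in addition $F(s,t)=F(t,s)$. Symmetric rules include $T_2$, for which $F=\min\{s,t\}$, and standardized versions such as $\min\{s,t\}/(s+t)$.

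\subsection{Lower bounds for three classes of rules}

We compare rules on problems in which $C_0$ has a smallest exact subinterval, so that the target is unambiguous. Let $\Theta=[-2,3]$. The sample points are labeled by closed subintervals of $\Theta$, and the sample space is one of
\begin{align*}
S_c^+&=\{[c,2]\}\cup\{[l,u]:-2\le l<0,\ c\le u\le3\}, &&0<c\le1,\\
S_c^-&=\{[-1,c]\}\cup\{[l,u]:-2\le l\le c,\ 1<u\le3\}, &&0\le c<1.
\end{align*}
Write $x^+=[c,2]$ and $x^-=[-1,c]$. The nuisance parameter $\eta=[l,u]$ ranges over the sample space. Under $(\theta,\eta)$, we observe the label $\eta$ with probability
$$q_\eta(\theta)=\alpha^{\exp\{-(\theta-l)(u-\theta)\}},$$
and the label $\Theta$ otherwise.

For $J\ne\Theta$, the set $\{J\}$ is heavy at $\theta$ exactly when $\theta$ is interior to $J$. The set $\{\Theta\}$ is always heavy. It follows that every exact interval contains $C_*(J)=J$. Also $C_*$ is exact, because it misses $\theta$ only if $X=\eta$ and $\theta\notin\eta$. So $C_*$ is the smallest exact interval.

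Let $C_0=C_*$, except that $C_0(x^+)=[0,2]$ on $S_c^+$ and $C_0(x^-)=[-1,1]$ on $S_c^-$. We call these the {\it test problems}. By Proposition~\ref{p-basic} only one confidence limit can move, namely
$$a_k(c)=L_k(x^+)\in[0,c]\quad\mbox{or}\quad b_k(c)=U_k(x^-)\in[c,1].$$
The worst-case error of a rule after $k$ steps is
$$E_k(\tau)=\max\Big\{\sup_{0<c\le1}(c-a_k(c)),\ \sup_{0\le c<1}(b_k(c)-c)\Big\}.$$
Wang's process converges to $C_*$ in every test problem, by Theorem~\ref{t-mean} iii) below. Thus $E_k(\tau)$ is the distance to Wang's limit interval, and Theorem~\ref{t-half} gives $E_k(T_2)\le2^{-k}$. Let $f_1=f_2=1$, $f_3=2,\ldots$ be the Fibonacci numbers.

\begin{thm}\label{t-lower}
For every $k\ge1$,

i) $E_k(\tau)\ge2^{-k}$ for every symmetric rule, and this remains true if a different symmetric rule is used at each step;

ii) $E_k(\tau)\ge1/f_{2k+1}$ for every shift-invariant rule;

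iii) $E_k(\tau)\ge1/\binom{2k}{k}$ for every rule.
\end{thm}

Therefore $T_2$ minimizes $E_k$ among symmetric rules for all $k$ at once. Moreover, $E_k(\tau)>4^{-k}=E_{2k}(T_2)$ for every rule: in the worst case, $k$ steps of any rule achieve less than $2k$ steps of $T_2$.

The test problems are artificial because they must handle arbitrary functions $\tau$. For monotone rules, the first two bounds already hold for a binomial proportion.

\begin{prop}\label{p-bino}
Let $\tau$ be shift invariant with $F$ nondecreasing in both arguments. Apply it to the interval of Example 1 and to its mirror image under $(x,p)\mapsto(n-x,1-p)$. For each $k\ge1$, in at least one of the two cases the TIL after $k$ steps exceeds that of Wang's limit interval by at least $\delta/f_{2k+1}$. If $\tau$ is symmetric, the excess is at least $2^{-k}\delta$ in both cases.
\end{prop}

\subsection{Attaining the lower bounds}

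Theorem~\ref{t-half} extends to every mean.

\begin{thm}\label{t-mean}
Let the process be generated by a mean $m$ from an exact $C_0$, and let $C_0(x)$ be bounded.

i) In any model, if $C_\infty(x)$ is nonempty, then for every $k\ge0$
\begin{equation}\label{mean-ineq}
L_{k+1}(x)\ge m(L_k(x),L_\infty(x)),\qquad U_{k+1}(x)\le m(U_\infty(x),U_k(x)).
\end{equation}

ii) In a regular problem, if $|C_\infty(x)|>0$, then one more modification of $C_\infty$ by any mean, and in particular by $T_2$, leaves $C_\infty(x)$ unchanged.

iii) In every test problem, $C_\infty=C_*$.
\end{thm}

Part i) reduces the search for a fast statistic to the design of a function of two variables. The resulting guarantee holds in every model.

\begin{thm}\label{t-upper}
Fix $k\ge1$ and $\varepsilon>0$, and let $\beta$ be $1/f_{2k+1}$ or $1/\binom{2k}{k}$. There is a mean, whose rule $\tau$ is shift invariant in the first case, with the following property. In any model, for any exact $C_0$ and any $x$ with $C_0(x)$ bounded and $C_\infty(x)$ nonempty,
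\begin{align*}
L_\infty(x)-L_k(x)&\le\beta+\varepsilon\quad\mbox{if }L_0(x),L_\infty(x)\in[0,1],\\
U_k(x)-U_\infty(x)&\le\beta+\varepsilon\quad\mbox{if }U_0(x),U_\infty(x)\in[0,1].
\end{align*}
Here $C_\infty$ is the limit for that mean. In particular $E_k(\tau)\le\beta+\varepsilon$, so each bound in Theorem~\ref{t-lower} is the infimum of $E_k$ over its class.
\end{thm}

For example, the smallest $k$ for which $E_k\le10^{-4}$ is possible is 14, 10 and 8 in the three classes. For $E_k\le10^{-7}$ it is 24, 18 and 13.

\section{Discussions}

For practice, Theorem~\ref{t-half} supplies an error bound at no extra cost, since the last two intervals bound the limit from both sides. Theorem~\ref{t-lower} shows that, among fixed rules, a better worst-case rate requires giving up symmetry and saves at most half of the steps. All statements assume that the h-function is computed exactly.

Several restrictions should be kept in mind. The faster rules in Theorem~\ref{t-upper} depend on $k$, and outside the test problems different means may have different limits. Parts ii) and iii) of Theorem~\ref{t-lower} require the same rule at every step, as in Wang's process. This cannot be dropped: the proof of Theorem~\ref{t-mean} iii) shows that one step with $m(a,b)$ close to $b$, followed by one with $m(a,b)$ close to $a$, leaves an arbitrarily small error in the test problems. We make no claim that $C_\infty$ is admissible.

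Condition (c) fails for the difference of two proportions, because some probabilities vanish on the boundary of the parameter space. Theorem~\ref{t-half} applies to that model, but we do not know whether the conclusion of Theorem~\ref{t-order} holds there.

\section*{Appendix}

{\bf Proof of Proposition~\ref{p-basic}}. Suppose $C_k$ is exact. Fix $\theta\in\Theta$ and let $K(x)=\{y:T^{(k)}(y,\theta)\le T^{(k)}(x,\theta)\}$. If $\theta\notin C_k(x)$, then $K(x)\subset\{y:\theta\notin C_k(y)\}$ by (\ref{respect}), so $\theta\notin A_k(x)$. This gives the inclusion.

The set $R=\{x:\theta\notin A_k(x)\}$ contains $K(x)$ whenever it contains $x$. If $R$ is nonempty, it is therefore an increasing union of countably many sets $K(x_i)$ with $x_i\in R$. None of them is heavy, and outer probability is continuous from below, so $R$ is not heavy. Thus $C_{k+1}$ is exact. The same continuity, applied to the increasing sets $\{x:\theta\notin C_k(x)\}$, shows that $C_\infty$ is exact.\bx

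The next two lemmas concern the process generated by any mean $m$ from an exact $C_0$. The first finds a barrier for the upper limit, and the second shows that later steps do not cross it.

Statements about lower limits follow by reflection. Replace $\theta$ by $-\theta$, $[L,U]$ by $[-U,-L]$ and $m(a,b)$ by $-m(-b,-a)$. Then the statistic $T$ in (\ref{tm}) becomes $\theta-r_\theta^{-1}(T+\theta)$. This is a strictly increasing function of $T$, so the whole process is reflected.

\begin{lem}\label{l1}
Let $C_0(x)$ be bounded and $b=U_0(x)$. Suppose a real number $v$ satisfies $v\ge L_0(x)$ and $m(v,b)<U_1(x)$. Then there is $\xi\in(v,U_1(x)]$ such that, with
$$W=\{x\}\cup\{w:U_0(w)\le\min(b,r_\xi(v))\},\qquad B=W\cup\{z:L_1(z)\ge\xi\},$$
the set $D=\{\theta\in\Theta\cap[\xi,U_1(x)]:B\mbox{ is heavy at }\theta\}$ is nonempty and has infimum $\xi$. In a regular problem, $\xi\in D$.
\end{lem}

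{\bf Proof}. Choose $u\in A_0(x)$ with $u>m(v,b)$, and define $a$ by $m(a,b)=u$. Since $u\le b$, we have $v<a\le u$. Put $Z=\{z:L_0(z)\ge a\}$ and
$$B_\theta=Z\cup\{w:U_0(w)\le r_\theta(a)\}=\{y:T^{(0)}(y,\theta)\le r_\theta(a)-\theta\}.$$
By the second expression, $B_\theta$ is heavy at $\theta$ whenever $\theta\in A_0(y)$ for some $y\in B_\theta$. Also $x\in B_u$, because $r_u(a)=b$. Hence $B_\theta$ is heavy at $\theta$ for every $\theta$ in
$$Q=\{u\}\cup\bigcup_{z\in Z}\{\theta\in A_0(z):\theta<u\}.$$
Let $\xi=\inf Q$. Since $A_0(z)\subset C_0(z)$, we have $a\le\xi\le u$. By the definition of $Q$, $L_1(z)\ge\xi$ for all $z\in Z$.

For $\theta\in Q$ we have $r_\theta(a)\le r_u(a)=b$. Since $r_\xi(a)<r_\xi(v)$, we also have $r_\theta(a)<r_\xi(v)$ when $\theta$ is close to $\xi$. So every $\theta\in Q$ close enough to $\xi$ satisfies $B_\theta\subset B$ and belongs to $D$. This proves the first claim.

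Now let the problem be regular. If $\xi=u$, then $\xi\in Q$ and so $\xi\in D$. If $\xi<u$, then $L_0(x)<\xi<u$ shows that $\xi$ is interior to $\Theta$. For $\theta<u$ we have $x\notin B_\theta$, because $L_0(x)<a$ and $r_\theta(a)<b$. Thus $B\setminus\{x\}$ is heavy at all $\theta\in Q$ close enough to $\xi$. Condition (b) gives $\pi_\xi(B\setminus\{x\})\ge\alpha$, and then (c) gives $\pi_\xi(B)>\alpha$.\bx

\begin{lem}\label{l2}
In the setting of Lemma~\ref{l1}, if $L_k(x)\le v$, then $U_{k+1}(x)\ge\xi$ and $U_{k+1}(w)\le U_{k+1}(x)$ for all $w\in W$.
\end{lem}

{\bf Proof}. Consider the statement
$$(I_k):\qquad D\cap[\xi,U_k(x)]\ne\emptyset,\quad\mbox{and}\quad U_k(w)\le U_k(x)\ \mbox{ for all }w\in W.$$
It holds for $k=0$. Since $L_k(x)$ is nondecreasing in $k$, it suffices to show that $(I_k)$ and $L_k(x)\le v$ imply $(I_{k+1})$.

For $w\in W\setminus\{x\}$ and $\theta\ge\xi$, we have both $U_k(w)\le U_k(x)$ and $U_k(w)\le r_\xi(v)\le r_\theta(L_k(x))$. Therefore
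\begin{equation}\label{rank}
T^{(k)}(w,\theta)\le T^{(k)}(x,\theta)\qquad\mbox{for }w\in W,\ \theta\ge\xi.
\end{equation}
It follows that $A_k(w)\cap[\xi,\infty)\subset A_k(x)$, and so $U_{k+1}(w)\le\max\{\xi,U_{k+1}(x)\}$. It remains only to show that $D$ meets $[\xi,U_{k+1}(x)]$. For $k=0$ this is Lemma~\ref{l1}.

Let $k\ge1$. Every $z\in B\setminus W$ has $L_k(z)\ge\xi$, so $T^{(k)}(z,\theta)\le r_\theta(\xi)-\theta$. We claim that some $\theta\in D$ satisfies
\begin{equation}\label{near}
r_\theta(\xi)-\theta\le T^{(k)}(x,\theta).
\end{equation}
Both sides are continuous in $\theta$. At $\theta=\xi$ the left side is zero, and the right side is nonnegative because $L_k(x)<\xi\le U_k(x)$. If $\xi\in D$, take $\theta=\xi$. If $\xi\notin D$, then $(I_k)$ forces $U_k(x)>\xi$. The inequality is then strict at $\xi$, and any $\theta\in D$ close enough to $\xi$ will do.

By (\ref{rank}) and (\ref{near}), the heavy set $B$ is contained in $\{y:T^{(k)}(y,\theta)\le T^{(k)}(x,\theta)\}$. Hence $\theta\in D\cap A_k(x)$, which completes the induction.\bx

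{\bf Proof of Theorem~\ref{t-half}}. Each $C_k$ is exact and can serve as the initial interval, so we may take $k=0$.

i) We prove (\ref{mean-ineq}) for any mean. The arithmetic mean then gives the claim. Suppose $U_1(x)>m(U_\infty(x),U_0(x))$, and put $v=U_\infty(x)$. Since $C_\infty(x)$ is nonempty, $L_j(x)\le v$ for all $j$. Lemmas~\ref{l1} and \ref{l2} give $U_{j+1}(x)\ge\xi>v$ for all $j$, contradicting $U_j(x)\to v$. The inequality for lower limits follows by reflection.

ii) We may assume $2|C_1(x)|>|C_0(x)|$. Take any $v$ with
$$2L_1(x)-L_0(x)<v<2U_1(x)-U_0(x).$$
Then $v\in C_0(x)$, and $v$ satisfies the hypotheses of Lemma~\ref{l1} and of its reflection. If $v\in C_j(x)$, Lemma~\ref{l2} gives $U_{j+1}(x)>v$ and its reflection gives $L_{j+1}(x)<v$. By induction $v\in C_\infty(x)$. Hence $|C_\infty(x)|\ge2|C_1(x)|-|C_0(x)|$. Equivalently, a step at least halves the excess length over $|C_\infty(x)|$, which gives the last claim.\bx

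{\bf Proof of Theorem~\ref{t-order}}. Suppose $v=U(x)<2U_1(x)-U_0(x)$. Lemma~\ref{l1} applies with the arithmetic mean, and $B$ is heavy at $\xi>v$. By (a) and (b), $B$ is also heavy at some $\theta\in(v,\xi)$. For $w\in W$, the order condition gives $U(w)\le U(x)<\theta$. For $z\in B\setminus W$, we have $L(z)\ge L_1(z)\ge\xi>\theta$. So $C$ misses $\theta$ on all of $B$, contradicting exactness. Reflection gives the other inequality.\bx

{\bf Proof of Theorem~\ref{t-lower}}. On $S_c^+$, suppose $a_i(c)\le\theta<a_{i+1}(c)$. Then $\theta\notin A_i(x^+)$, while every other sample point forms a heavy set at $\theta$ on its own. So $x^+$ must rank strictly below each of them:
\begin{equation}\label{plus}
\tau(a_i(c),2,\theta)<\tau(l,u,\theta)\quad\mbox{for }-2\le l<0,\ c\le u\le3.
\end{equation}
Likewise, on $S_c^-$, if $b_{j+1}(c)<\theta\le b_j(c)$, then
\begin{equation}\label{minus}
\tau(-1,b_j(c),\theta)<\tau(l,u,\theta)\quad\mbox{for }-2\le l\le c,\ 1<u\le3.
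\end{equation}
Put $e_i=1-a_i(1)$ and $e'_j=b_j(0)$, so that $e_0=e_0'=1$.
\smallskip

i) Suppose $e_{i+1}<e_i/2$. Apply (\ref{plus}) with $c=1$, $\theta=1-e_i/2$ and $[l,u]=[-e_i,1]$. It gives $F(e_i/2,1+e_i/2)<F(1+e_i/2,e_i/2)$ for the rule used at that step, contradicting symmetry. Thus $e_k\ge2^{-k}$.
\smallskip

ii) We first show that
\begin{equation}\label{fib}
\min\{e_i,e'_j\}\le e_{i+1}+e'_{j+1}\qquad\mbox{for all }i,j\ge0.
\end{equation}
If not, choose $s$ and $t$ with
\begin{equation}\label{st}
t>e_{i+1},\qquad s>e'_{j+1},\qquad s+t\le\min\{e_i,e'_j\}.
\end{equation}
Apply (\ref{plus}) with $c=1$, $\theta=1-t$ and $[l,u]=[-s-t,\,1+e'_j-s-t]$. This gives
$$F(e_i-t,1+t)<F(1+s,e'_j-s).$$
Applying (\ref{minus}) with $c=0$, $\theta=s$ and $[l,u]=[s+t-e_i,\,1+s+t]$ gives the opposite strict inequality. So (\ref{fib}) holds.

Write $E=E_k(\tau)$ and start from the pair $(e_k,e'_k)$, whose entries are at most $E$. While both indices are positive, (\ref{fib}) lets us lower one index by one so that the new entry is at most the sum of the old pair. By induction, after $\nu$ such moves the larger entry is at most $f_{\nu+2}E$ and the sum is at most $f_{\nu+3}E$. Some index reaches zero within $2k-1$ moves, and that entry equals 1. Hence $1\le f_{2k+1}E$.
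\smallskip

iii) Say that $I=(a,b)\subset(0,1)$ has type $(i,j)$ if $a_i(c)\le a$ and $b_j(c)\ge b$ for all $c\in I$. For such an $I$ we claim
\begin{equation}\label{sep}
a_{i+1}(c)\le b_{j+1}(c')\qquad\mbox{for all }c,c'\in I.
\end{equation}
Otherwise there is $\theta$ with $c'\le b_{j+1}(c')<\theta<a_{i+1}(c)\le c$. Then $\theta\in I$, so $a_i(c)<\theta<b_j(c')$. Since $b_j(c')>c$, inequality (\ref{plus}) on $S_c^+$ gives
$$\tau(a_i(c),2,\theta)<\tau(-1,b_j(c'),\theta).$$
Since $a_i(c)<c'$, inequality (\ref{minus}) on $S_{c'}^-$ gives the opposite strict inequality. This proves (\ref{sep}).

For nonempty $I$, let $s=\max\{a,\sup_{c\in I}a_{i+1}(c)\}\in[a,b]$. By (\ref{sep}) and $b_{j+1}(c')\ge c'>a$, we have $s\le b_{j+1}(c')$ for all $c'\in I$. So $(s,b)$ has type $(i+1,j)$ and $(a,s)$ has type $(i,j+1)$. Either may be empty.

An interval of type $(k,j)$ or $(i,k)$ has length at most $E_k(\tau)$. By backward induction and Pascal's identity, an interval of type $(i,j)$ with $i,j\le k$ has length at most $\binom{2k-i-j}{k-i}E_k(\tau)$. Since $(0,1)$ has type $(0,0)$, the claim follows.\bx

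{\bf Proof of Proposition~\ref{p-bino}}. As in Example 1, only $L_k(n)$ can move in the first case and only $U_k(0)$ in the second. Put $e_i=p_*-L_i(n)$ and $e'_j=U_j(0)-(1-p_*)$, respectively, so that $e_0=e'_0=\delta$. Suppose (\ref{fib}) fails and choose $s,t$ as in (\ref{st}).

In the first case $p=p_*-t$ is not in $A_i(n)$, although $\{0\}$ is heavy there. In the second, $p=1-p_*+s$ is not in $A_j(0)$, although $\{n\}$ is heavy there. These facts give the two strict inequalities in
\begin{align*}
F(e_i-t,1-p_*+t)&<F(p_*-t,t)\le F(1-p_*+s,e'_j-s)\\
&<F(s,p_*-s)\le F(e_i-t,1-p_*+t).
\end{align*}
The weak inequalities follow from monotonicity, (\ref{st}) and $p_*\le1/2$. This contradiction proves (\ref{fib}), and the preceding count gives $\max\{e_k,e'_k\}\ge\delta/f_{2k+1}$. For a symmetric rule $e_i=e'_i$, so (\ref{fib}) gives $e_{i+1}\ge e_i/2$.\bx

{\bf Proof of Theorem~\ref{t-mean}}. Part i) was proved with Theorem~\ref{t-half}.

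ii) Let $m'$ be a mean, and let $T'$ be its statistic (\ref{tm}) built from $C_\infty$. Take any $v$ with $m'(L_\infty(x),U_\infty(x))<v<U_\infty(x)$. For large $k$,
$$m(v,U_k(x))<U_\infty(x)\le U_{k+1}(x).$$
Apply Lemmas~\ref{l1} and \ref{l2} with this $C_k$ as the initial interval, and pass to the limit. We obtain $\xi\in(v,U_\infty(x)]$ and a set $B$, heavy at $\xi$, such that every $y\in B$ has $U_\infty(y)\le U_\infty(x)$ or $L_\infty(y)\ge\xi$.

By the choice of $v$, $T'(x,\xi)=U_\infty(x)-\xi\ge0$. Thus $T'(y,\xi)\le T'(x,\xi)$ on $B$, and $\xi$ is accepted at $x$. Letting $v\uparrow U_\infty(x)$ shows that the upper limit is unchanged. The lower limit follows by reflection.

iii) On $S_c^+$, let $a_k(c)\le\theta<m(a_k(c),c)$. For every sample point $[l,u]\ne x^+$, we have $r_\theta(a_k(c))<c\le u$ and $r_\theta(a_k(c))<r_\theta(l)$. So $x^+$ is the only minimizer of $T^{(k)}(\cdot,\theta)$. As $\{x^+\}$ is not heavy at $\theta<c$, this $\theta$ is not accepted. Hence $a_{k+1}(c)\ge m(a_k(c),c)$. The limit $a\le c$ of $a_k(c)$ satisfies $a\ge m(a,c)$, which forces $a=c$. The case of $S_c^-$ is the mirror image.\bx

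{\bf Proof of Theorem~\ref{t-upper}}. Call $m$ a weak mean if it is continuous, is nondecreasing in each argument and has $m(a,a)=a$. For $c\in[0,1]$ define
$$\hat a_0=0,\quad\hat a_{i+1}=m(\hat a_i,c),\qquad\hat b_0=1,\quad\hat b_{j+1}=m(c,\hat b_j),$$
and let $G(m)=\sup_c\max\{c-\hat a_k,\hat b_k-c\}$. If $m$ is a mean, then (\ref{mean-ineq}) and monotonicity show that both errors in the theorem are at most $G(m)$.

If $m$ is a weak mean and $0<\gamma<1$, then $m_\gamma(a,b)=(1-\gamma)m(a,b)+\gamma(a+b)/2$ is a mean. By uniform continuity on $[0,1]^2$, $G(m_\gamma)\to G(m)$ as $\gamma\to0$. So it suffices to find weak means with $G(m)<\beta+\varepsilon$. The claim about $E_k$ then follows from Theorem~\ref{t-mean} iii).
\smallskip

{\it The case $\beta=1/f_{2k+1}$.} Set $\sigma(0)=0$ and, for $3\le j\le2k+1$,
$$\sigma(f_j\beta)=f_{j-1}\beta\ \mbox{ if $j$ is odd},\qquad\sigma(f_j\beta)=f_{j-2}\beta\ \mbox{ if $j$ is even}.$$
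Interpolate linearly, and keep $\sigma$ constant on each side of $[0,1]$. Every slope is $0$, $1/2$ or $1$, so $m(a,b)=a+\sigma(b-a)$ is a weak mean. Each $m_\gamma$ commutes with shifts, so its rule is shift invariant.

The gaps $c-\hat a_i$ and $\hat b_j-c$ start at no more than $1=f_{2k+1}\beta$. They evolve by the nondecreasing maps $d\mapsto d-\sigma(d)$ and $d\mapsto\sigma(d)$. In units of $\beta$, $k$ applications of these maps give
$$f_{2k+1}\to f_{2k-1}\to\cdots\to f_1\qquad\mbox{and}\qquad f_{2k+1}\to f_{2k}\to f_{2k-2}\to\cdots\to f_2,$$
respectively. Hence $G(m)\le\beta$.
\smallskip

{\it The case $\beta=1/\binom{2k}{k}$.} Build a binary tree of intervals with root $[0,1]$, labeled $(0,0)$. A node labeled $(i,j)$ has length $\binom{2k-i-j}{k-i}\beta$. If $i,j<k$, it is cut into a left child labeled $(i,j+1)$ and a right child labeled $(i+1,j)$. Every leaf has length $\beta$ and is reached by at most $k$ left moves and at most $k$ right moves.

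Fix $0<\delta<\min\{\beta,\varepsilon\}$. Let $\lambda$ be 0 on $(-\infty,-\delta]$, 1 on $[0,\infty)$ and linear in between. For a leaf $I$, let $g_I$ be the constant function equal to the midpoint of $I$. If $I$ is cut at $s$ into a left child $I'$ and a right child $I''$, let
$$g_I(a,b)=s+\lambda(a-s)\{g_{I''}(a,b)-s\}-\lambda(s-b)\{s-g_{I'}(a,b)\}.$$
By induction, $g_I$ is continuous, takes values in $I$ and is nondecreasing in both arguments. Hence $m(a,b)=\mbox{median}\{a,b,g_{[0,1]}(a,b)\}$ is a weak mean.

If a node $I=[l,u]$ is cut at $s$, then
\begin{equation}\label{tree}
m(l,s+\delta)=s=m(s-\delta,u).
\end{equation}
Indeed, both pairs of arguments lie in $I$ and are more than $\delta$ apart. So at each ancestor of $I$ the weight $\lambda$ is 1 for the child containing $I$ and 0 for the other child. At $I$ itself both weights are 0.

For $c\ge\delta$, follow the path from the root to a leaf containing $c-\delta$. A left move keeps the left endpoint. At a right move from $[l,u]$ to $[s,u]$ we have $c\ge s+\delta$, so $\hat a_i\ge l$ implies $\hat a_{i+1}\ge s$ by (\ref{tree}). There are at most $k$ right moves, and $\hat a_i$ is nondecreasing in $i$. Thus $\hat a_k$ is at least the left endpoint of the leaf, and $c-\hat a_k\le\beta+\delta$. This bound is trivial for $c<\delta$.

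The same argument with $c+\delta$ and the left moves gives $\hat b_k-c\le\beta+\delta$. Hence $G(m)<\beta+\varepsilon$.\bx

\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Bai, T. and Ramdas, A. (2026). ``A Uniform Improvement to Conformal Risk Control via a Generalization of e-closure,'' arXiv:2610.35821.

Blaker, H. (2000). ``Confidence Curves and Improved Exact Confidence Intervals for Discrete Distributions,'' {\it Canadian Journal of Statistics}, 28, 783--798.

Buehler, R. J. (1957). ``Confidence Intervals for the Product of Two Binomial Parameters,'' {\it Journal of the American Statistical Association}, 52, 482--493.

Casella, G. (1986). ``Refining Binomial Confidence Intervals,'' {\it Canadian Journal of Statistics}, 14, 113--129.

Erd\H{o}s, P. and Szekeres, G. (1935). ``A Combinatorial Problem in Geometry,'' {\it Compositio Mathematica}, 2, 463--470.

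Kiefer, J. (1953). ``Sequential Minimax Search for a Maximum,'' {\it Proceedings of the American Mathematical Society}, 4, 502--506.

Lloyd, C. J. and Kabaila, P. (2003). ``On the Optimality and Limitations of Buehler Bounds,'' {\it Australian \& New Zealand Journal of Statistics}, 45, 167--174.

Wang, W. (2014). ``An Iterative Construction of Confidence Intervals for a Proportion,'' {\it Statistica Sinica}, 24, 1389--1410.

Wang, W. (2021). ``A Unified Approach for Constructing Confidence Intervals and Hypothesis Tests Using h-function,'' arXiv:2108.11578.

Wang, W. (2023). ``On Construction of Optimal Exact Confidence Intervals,'' {\it Statistica Sinica}, 33, 2739--2762.

\endgroup
\end{document}
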